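# On the Limits of Fixed-Point Re-Ranking for Dice-Optimal Image Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

RankSEG methods turn pixel probabilities into a mask by maximizing an expected Dice score. Wang and Dai recently extended them to Spatially Localized Dependence (SLD), using a fixed-point iteration that alternates between ranking the $d$ pixels and choosing a volume. Their evidence for $O(d\log d)$ time and near-optimal output is empirical. We determine the worst-case behavior of this iteration. For every kernel bandwidth $\theta$ between $1$ and a small constant times $\sqrt d$, we construct a probability map on which it takes $\Omega(d)$ steps, matching the known upper bound, and a distribution satisfying SLD exactly on which it takes $\Omega(d/\theta^2)$ steps. These steps reduce the initial error by at most a constant factor. The worst-case approximation ratio is $\Theta(\theta^{4/5})$ for the SLD objective on sufficiently large grids, and $\Theta(d^{1/3})$ when the conditional means come from an arbitrary distribution. In the latter setting, the best ratio from $R$ deterministic starts is $\Theta(d^{1/(3R)})$, if the first start is the probability ranking and the others depend on the probabilities and the masks seen so far. All three ratios are attained without iterating. Finally, we maximize the objective exactly in $O(d^{4/3}\log^3 d)$ real operations, which is polynomially faster than the iteration's worst case.

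## 1 Introduction

Segmentation masks are usually evaluated by the Dice score, which does not decompose over pixels. Under the Conditional Independence Assumption (CIA), the best mask consists of the most probable pixels, so one sort suffices [1]. RankSEG [2, 3] makes this fact into an efficient inference rule. Without the CIA, the Bayes rule may need a different ranking for every volume [4].

Wang and Dai [5] relax the CIA to SLD and apply the Reciprocal Moment Approximation (RMA). The resulting objective still has a volume-dependent ranking, and enumerating the volumes costs $O(d^2\log d)$. They therefore alternate between ranking and volume selection. They prove that this iteration is monotone, that it stops within $d$ steps when maximizers are unique, and that one step suffices under an ordering condition. On benchmarks it stops within about three steps and nearly matches exhaustive search. They conjecture that the probability ranking stays close to the ranking at the optimal volume.

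The closest lower bounds are those of Waegeman et al. [6]. They show that assuming independence can cause additive regret approaching $1$, and that thresholding sorted marginals can cause regret approaching $1/6$. These bounds concern one ranking by marginals, and do not cover a rule that re-ranks using dependence. Recent work [7] bounds the dimension of calibrated convex surrogates, rather than the cost of decoding. Slow examples are known for other alternating methods, such as $k$-means [8], but we know of none for this one.

This leaves the question: ***how much can be guaranteed about the speed and accuracy of fixed-point re-ranking?*** Our contributions are as follows.

- **A linear number of steps.** For $\theta\ge1$ and $d\ge C\theta^2$, the iteration can take $\Omega(d)$ steps, and hence $\Omega(d^2)$ time. For each fixed $\theta$, this happens on a distribution satisfying SLD exactly (Theorem 1).
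- **Sharp approximation ratios.** We obtain the exponent $4/5$ for the SLD objective on large grids (Theorem 2). For arbitrary distributions we obtain the exponent $1/(3R)$ for deterministic $R$-start searches, whose choices depend on the probabilities and returned masks (Theorem 3).
- **Stronger alternatives.** Under the SLD formula, $R$ sorts at prescribed volumes divide the worst-case error bound by $R$ (Lemma 1). The exact optimum is computable in subquadratically many real operations (Theorem 4).

## 2 Preliminaries

We condition on the image and identify the label vector $Y\in\{0,1\}^d$ with a subset of $[d]$. Let $p_j=\mathbb P(Y_j=1)$ and $q=\sum_jp_j>0$. Predicted masks are nonempty.

### 2.1 RankSEG with dependent labels

The expected Dice score of a mask $A$ is
$$
\mathrm{Dice}(A)=2\sum_{j\in A}S_{j,|A|},\qquad S_{j,t}=\mathbb E\,\frac{Y_j}{t+|Y|}.
$$
With $\mu_j=\mathbb E(|Y|\mid Y_j=1)$, the RMA replaces it by $2F(A)$, where
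$$
F(A)=\sum_{j\in A}M_{j,|A|},\qquad M_{j,t}=\frac{p_j}{t+\mu_j}.
$$
Pixels with $p_j=0$ have score $0$. We write $F^*=\max_AF(A)$.

Let the pixels form a square grid. Put $\nu_j=\sqrt{p_j(1-p_j)}$ and $K_{ij}=\exp(-\mathrm{dist}(i,j)^2/2\theta^2)$. SLD states that $\mathrm{Cov}(Y_i,Y_j)=\nu_i\nu_jK_{ij}$, which gives
$$
\mu_j=q+c_j,\qquad c_j=\frac{\nu_j}{p_j}\sum_i\nu_iK_{ij}. \tag{1}
$$

Gaussian correlations are not always realizable by binary variables [9]. We therefore distinguish three kinds of input $(p,\mu)$.

- A *Gaussian input* is any probability map, with $\mu$ computed by (1). This is what the algorithm of [5] receives.
- An *SLD law* is a distribution of $Y$ satisfying SLD exactly. It is in particular a Gaussian input.
- A *general law* is any distribution of $Y$, with its true conditional means.

### 2.2 Fixed-point optimization

A *sweep at* $t\in[0,\infty]$ sorts the pixels by decreasing $M_{j,t}$, or by decreasing $p_j$ if $t=\infty$, breaking ties by index. It returns a prefix of this ranking that maximizes $F$. We denote the size of that prefix by $T(t)$ and its value by $V(t)$.

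The iteration of [5] sweeps at $\infty$, then at $T(\infty)$, then at $T(T(\infty))$, and so on. The values never decrease. We study this iteration with exact prefix values. The implementation in [5] also approximates those values by a Taylor expansion, which we do not analyze.

### 2.3 Challenges and main ideas

***Slowing the iteration.*** A sweep inspects every volume, so it can jump arbitrarily far. We must make all distant prefixes unattractive, while $\mu$ is tied to $p$ by (1). We build a chain of nested masks with prescribed values, using two interleaved types of pixel whose scores change at different rates. A ranking computed at one volume then misplaces $\Omega(x)$ pixels at distance $x$, at a cost proportional to $x^2$. This cost hides all but the nearest members of the chain.

***Trapping the iteration.*** As in the counterexamples of [6], a good mask can be hidden behind more probable *decoy* pixels, which occur only in large label sets. We add *filler* pixels that pull the selected volume up to where re-ranking no longer exposes the decoys.

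## 3 Iteration Count under SLD

For a Gaussian input, let $\kappa$ be the largest row sum of $K$ restricted to the pixels with $0<p_j<1$. For $\theta\ge1$ we have $\kappa=O(\theta^2)$. We first record what is achievable without iterating.

**Lemma 1 (Prescribed volumes).** *Let $t_0=\infty$ and $t_i=q(R/i-1)$ for $1\le i<R$. Every Gaussian input satisfies*
$$
F^*-\max_{0\le i<R}V(t_i)\le\frac{\kappa}{qR}.
$$

In particular, the probability ranking alone has error at most $\kappa/q$. The next theorem shows that linearly many further steps need not improve this order.

**Theorem 1 (Slow and stalled iterations).** *There are absolute constants $c,C>0$ such that the following holds on every square grid with $\theta\ge1$ and $d\ge C\theta^2$.*

*(a) There is a Gaussian input with $q\ge cd$ on which the first $cd$ sweeps return strictly decreasing volumes. Each mask $A$ returned by these sweeps satisfies*
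$$
F(A)\le F^*-c\,\theta^2/d .
$$
*The ranking by $p$ and the ranking at any optimal volume disagree on at least $cd^2$ pairs.*

*(b) There is an SLD law with $q\ge cd/\theta^2$ and $\kappa\le2$ on which the first $cd/\theta^2$ sweeps return strictly decreasing volumes, with the same gap in $F$. Each of these masks also has expected Dice at least $c\,\theta^2/d$ below that of every maximizer of $F$.*

*(c) In each of these two settings there is another input, with the same bounds on $q$ and $\kappa$, on which the iteration never leaves its first mask. That mask has the same gaps.*

In every case $\kappa/q=O(\theta^2/d)$, so the gap has the largest order that Lemma 1 permits. On these inputs a constant number of prescribed sweeps does better than all the sweeps counted in the theorem.

Part (a) matches the bound of $d$ steps in [5], and shows that the conjectured closeness of the two rankings fails in the worst case. When $\theta$ is a small constant times $\sqrt d$, the gap is a constant. Part (b) shows that slow convergence is not caused by misspecification of the covariance.

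## 4 Error Analysis of the Fixed Point

We now compare the limit of the iteration with the optimum multiplicatively.

**Theorem 2 (Ratio for the SLD objective).** *There are absolute constants $c,C>0$ such that, for every $\theta\ge1$:*

*(a) every Gaussian input satisfies $V(\infty)\ge c\,\theta^{-4/5}F^*$;*

*(b) on every square grid with $d\ge C\theta^2\log(2\theta)$, there is a Gaussian input on which every iterate has value at most $C\theta^{-4/5}F^*$.*

***Intuition.*** Hiding one pixel by a factor $r$ takes $r$ decoys with conditional mean $r^2$. The filler must be about $r$ times less probable than the decoys. By (1), $\theta^2$ filler pixels raise the decoys' conditional mean to $\theta^2/\sqrt r$. Equating this with $r^2$ gives $r=\theta^{4/5}$. The example uses small probabilities and concerns $F$ only.

Wang and Dai [5] propose richer dependence models as future work. We therefore consider exact conditional means, and also allow restarts. An *$R$-start search* is a deterministic procedure that runs the iteration from starting points $t_1=\infty$ and $t_2,\dots,t_R\in[0,\infty]$, for any number of steps each, and outputs one of the returned masks. Its choices may depend on $p$ and on all masks returned so far. This includes damping, extrapolation, or bisection on $T(t)-t$, with each new point counted as a start.

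**Theorem 3 (Ratio for general laws).** *Let $d,R\ge1$.*

*(a) For every general law, the best of the $R$ sweeps at $\infty$ and at $d^{(3i+2)/(3R)}$, $0\le i\le R-2$, has value at least $\frac14d^{-1/(3R)}F^*$. The same guarantee holds for expected Dice if the sweeps use $S$ in place of $M$.*

*(b) For every $R$-start search there is a general law with $M=S$ on which the output $A$ satisfies*
$$
\mathrm{Dice}(A)\le110\,d^{-1/(3R)}\max_B\mathrm{Dice}(B).
$$
*For $R=1$, the law can be chosen with $\max_B\mathrm{Dice}(B)\ge1/50$.*

The case $R=1$ is the iteration of [5]. It can return expected Dice $O(d^{-1/3})$ when a constant is achievable, although the RMA makes no error. A constant ratio requires $\Omega(\log d)$ starts. Neither adaptivity nor iterating to convergence improves the exponent over a fixed schedule of single sweeps.

## 5 Exact Optimization in Subquadratic Time

The cost in Theorem 1 comes from the iteration. The objective itself is easier.

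**Theorem 4.** *Given any $p\ge0$ and $\mu>0$, a maximizer of $F$ can be computed with $O(d^{4/3}\log^3d)$ arithmetic operations and comparisons on real numbers.*

The proof places the best masks of all volumes on one level of a line arrangement and uses Dey's bound [10]. The exponent inherits any improvement of the bound on halving lines, such as the power saving announced in [11].

## 6 Conclusion

In the worst case, fixed-point re-ranking takes linearly many steps, and its approximation ratio has the same order as that of its first sort. Prescribed volumes give better guarantees.

These results do not contradict the experiments of [5]: our inputs are adversarial, and the constant $c$ in Theorem 1 is very small. Theorem 3(b) does not cover randomized searches, or procedures that inspect $\mu$ or the objective values directly. We also leave open whether $d/\theta^2$ is the worst-case number of steps for SLD laws when $\theta$ grows with $d$.

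## References

[1] D. D. Lewis. Evaluating and optimizing autonomous text classification systems. *SIGIR*, 1995.

[2] B. Dai and C. Li. RankSEG: A consistent ranking-based framework for segmentation. *JMLR*, 24, 2023.

[3] Z. Wang and B. Dai. RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation. *NeurIPS*, 2025.

[4] K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. An exact algorithm for F-measure maximization. *NeurIPS*, 2011.

[5] Z. Wang and B. Dai. On the relaxation of conditional independence assumption for image segmentation. *NeurIPS*, 2026. arXiv:2609.38930.

[6] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, and E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR*, 15, 2014.

[7] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[8] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41, 2005.

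[9] S. Torquato. Necessary conditions on realizable two-point correlation functions of random media. arXiv:cond-mat/0606577, 2006.

[10] T. K. Dey. Improved bounds for planar k-sets and related problems. *Discrete Comput. Geom.*, 19, 1998.

[11] OpenAI. A power saving for planar halving lines. Preprint, github.com/openai/math, 2026.

[12] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[13] H. Edelsbrunner and E. Welzl. Constructing belts in two-dimensional arrangements with applications. *SIAM J. Comput.*, 15, 1986.

[14] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

## Appendix A Proofs

In A.1, A.3 and A.4, $A^*$ is a maximizer of the objective and $\tau=|A^*|$.

### A.1 Proof of Lemma 1

Put $\phi_j(x)=p_j/(1+c_jx)$, $x^*=1/(\tau+q)$, $i=\lfloor qRx^*\rfloor<R$ and $x_i=i/(qR)$. The sweep at $t_i$ ranks by $\phi_j(x_i)$. Moreover,
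$$
0\le\phi_j(x_i)-\phi_j(x^*)\le\frac{p_jc_j}{qR},\qquad \sum_jp_jc_j=\nu^\top K\nu\le\kappa q .
$$
Hence the prefix $A$ of size $\tau$ satisfies
$$
\sum_{A}\phi_j(x^*)\ge\sum_A\phi_j(x_i)-\frac\kappa R\ge\sum_{A^*}\phi_j(x_i)-\frac\kappa R\ge\sum_{A^*}\phi_j(x^*)-\frac\kappa R .
$$
Multiplying by $x^*\le1/q$ gives $F(A)\ge F^*-\kappa/(qR)$. ∎

### A.2 Proof of Theorem 1

Let $D$ be a large absolute integer and $\epsilon=1/D$. In Steps 1–4, the constants in $O(\cdot)$ do not depend on $\epsilon$. We choose $C$ after $\epsilon$, so the integer $g$ below is as large as needed.

**Step 1: Place the pixels.** Put
$$
\ell=\lceil2\theta\rceil,\qquad \alpha=e^{-\ell^2/2\theta^2}\in[e^{-9/2},e^{-2}],\qquad g=\Big\lfloor\tfrac13\big\lfloor\sqrt d/(D\ell)\big\rfloor^2\Big\rfloor .
$$
Take $a=\lceil\epsilon\theta\rceil$ for the Gaussian input and $a=1$ for the SLD law. In both cases $a\le\theta$ and $a-1\le\epsilon\theta$.

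Choose $3g$ cells from a tiling by squares of side $D\ell$. Put an $a\times a$ block in the top left corner of each. In $g$ of the cells, add a copy of the block translated $\ell$ to the right. Set
$$
N=ga^2,\qquad n=4N,\qquad m=n/\epsilon,\qquad \beta=\frac{a^2}{16m^2}.
$$
Number the $n$ block pixels $1,\dots,n$, giving odd numbers to the unpaired blocks and even numbers to the paired blocks. Since $n\le\epsilon^2d$, we can choose $m$ further pixels, the *core*, and give them probability $1$. Pixels outside the blocks and the core have probability $0$.

Let $z_j=1$ for odd $j$ and $z_j=1+\alpha$ for even $j$. The kernel is $1/\theta$-Lipschitz in the distance, and blocks in cells at lattice offset $v\ne0$ are at least $D\theta\|v\|_\infty$ apart. Therefore
$$
\sum_{i=1}^nK_{ij}=a^2(z_j+O(\epsilon)),\qquad j\in[n]. \tag{2}
$$

**Step 2: Prescribe the values of a chain.** On the integers $0\le x\le n$, define
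$$
G(x)=\pm x+(x-N)_+^2-9(x-2N)_+^2,
$$
with the plus sign for (a) and (b) and the minus sign for (c). The values, first differences and second differences of $G$ are $O(n^2)$, $O(n)$ and $O(1)$, respectively. For $N\ge4$, direct calculation gives:

- (G1) $G(x)<0$ for $x\ge3N$.
- (G2) $G(x')-G(x)\le2(x'-x)^2$ for $x\le N$ and $x<x'$.
- (G3) $G(x)<G(2N)$ for $x<2N$, and $G(x)\le G(2N)-N^2/2$ for $x\le N$.

Let $A_k$ be the union of the core and $\{1,\dots,k\}$. We will choose $p_1,\dots,p_n$ so that
$$
F(A_k)=f_k:=\frac m{m+q}+\frac{\epsilon\beta}m\big(G(n-k)-G(n)\big),\qquad0\le k\le n. \tag{3}
$$

For $(p_1,\dots,p_n)\in[0.4,0.6]^n$, compute $q$ and $c_j$ from (1), and define
$$
s_t=m+t+q,\qquad u_j(t)=s_tM_{j,m+t}=\frac{p_js_t}{s_t+c_j},
$$
$$
b_j(t)=u_j(t)-u_j(t-1)=\frac{p_jc_j}{(s_t+c_j)(s_{t-1}+c_j)} .
$$
For $0\le t\le n$ we have $s_t=2m(1+O(\epsilon))$. Also $c_j=O(a^2)=O(\epsilon m)$, $b_j(t)=O(\beta)$ and $n\beta\le\epsilon^2$.

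Equation (3) holds for $k=0$, and $s_kF(A_k)=m+\sum_{j\le k}u_j(k)$. Taking differences shows that (3) is equivalent to
$$
u_k(k)=w_k:=s_kf_k-s_{k-1}f_{k-1}-\sum_{j<k}b_j(k),\qquad k\in[n]. \tag{4}
$$
The bounds on $G$ give $w_k=f_0+O(n\beta)=\frac12+O(\epsilon)$. Hence the continuous map $p\mapsto\big((1+c_k/s_k)w_k\big)_{k\in[n]}$ sends $[0.4,0.6]^n$ into itself. By Brouwer's theorem it has a fixed point, and that point satisfies (4). We use these probabilities.

**Step 3: Compare the scores.** Now $p_j=\frac12+O(\epsilon)$, so (2) gives $c_j=\frac12a^2(z_j+O(\epsilon))$. It follows that
$$
b_j(t)=\beta(z_j+O(\epsilon)),\qquad p_j=f_0+2m\beta(z_j+O(\epsilon)). \tag{5}
$$
The second difference of $s_kf_k$ equals
$$
s_k(f_{k+1}-2f_k+f_{k-1})+f_{k+1}-f_{k-1}=O(\epsilon\beta).
$$
Also $b_j(k+1)-b_j(k)=O(\beta/m)$. Thus (4) yields
$$
w_k-w_{k+1}=b_k(k+1)+O(\epsilon\beta).
$$

For small $\epsilon$, all $b_j(t)$ and all $w_k-w_{k+1}$ therefore lie in $[\beta/2,2\beta]$. For odd $i$ and even $j$, we also have
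$$
b_j(t)-b_i(t)\ge\alpha\beta/2,\qquad p_j>p_i. \tag{6}
$$
If $i<j$ and $i\le k\le j$, then
$$
u_i(k)-u_j(k)=w_i-w_j+\sum_{t=i+1}^kb_i(t)+\sum_{t=k+1}^jb_j(t)\in\big[\beta(j-i),\,4\beta(j-i)\big]. \tag{7}
$$

The core always ranks first, and the pixels of probability zero rank last. By (7), both $A_{k-1}$ and $A_k$ are prefixes of the ranking at $m+k$. In particular, $A_k$ is the best mask of its size. Masks smaller than the core have value below $f_0$, and masks larger than $A_n$ have value below $f_n$.

Suppose $A$ consists of the core and a set $J\subseteq[n]$, with $|J|=k$ and $|J\setminus[k]|\ge r$. Pair the elements of $[k]\setminus J$ with those of $J\setminus[k]$. The index differences sum to at least $r^2$, so (7) and $s_k\le3m$ give
$$
F(A)\le f_k-\frac{\beta r^2}{3m}. \tag{8}
$$

**Step 4: Exclude long jumps.** Let $3N\le t\le n$ for the plus sign, and $t=n$ for the minus sign. In either case $G(n-t)\ge0$. Consider the sweep at $m+t$, or the sweep at $\infty$ with $t=n$. The mask $A_t$ is one of its prefixes.

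Put $h=\lceil40e^{9/2}\rceil$; we may assume $h\le N$. We claim that every prefix of size at most $m+t-h$ has value below $f_t$. For sizes below $m+N$, this follows from (G1).

For size $m+k$ with $N\le k\le t-h$, put $r=\lfloor\alpha(t-k)/40\rfloor\ge\alpha(t-k)/80$. The intervals $(k-2r,k]$ and $(k,k+2r]$ lie in $(0,n]$. For odd $i$ in the first and even $j$ in the second, (6) and (7) give
$$
u_j(t)-u_i(t)\ge-16\beta r+\tfrac12\alpha\beta(t-k)>0 .
$$
At $\infty$ the same order holds, by (6). So the prefix either contains all $r$ of these even pixels or contains none of these $r$ odd pixels. In both cases (8) applies. By (G2), the value of the prefix is at most
$$
f_t+\frac{\beta(t-k)^2}m\Big(2\epsilon-\frac{\alpha^2}{19200}\Big)<f_t
$$
for small $\epsilon$. This proves the claim. We now fix $\epsilon$.

**Step 5: Count the sweeps.** With the plus sign, $G$ is strictly increasing on $[0,2N]$. In the sweep at $m+t$, every prefix of size at least $m+t$ thus has value at most $f_t<f_{t-1}$. Since $A_{t-1}$ is a prefix, we obtain
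$$
m+n-h<T(\infty)\le m+n,\qquad m+t-h<T(m+t)<m+t\quad(3N\le t\le n).
$$
Hence the first $\lfloor N/h\rfloor$ sweeps return strictly decreasing volumes, all at least $m+3N$.

With the minus sign, $f_k<f_n$ for $n-h<k<n$. The sweeps at $\infty$ and at $m+n$ therefore both return $A_n$.

For either sign, (G1) and (G3) show that every maximizer of $F$ is some $A_{k^*}$ with $N\le k^*\le2N$. They also give
$$
F^*-f_k\ge\frac{\epsilon\beta N^2}{2m}=\frac{\epsilon^4}{2048\,g}\qquad(k\ge3N). \tag{9}
$$
At volume $m+k^*$, every odd $i\le k^*$ precedes every even $j>k^*$. By (6), the ranking by $p$ reverses all these pairs, and there are at least $N^2/2$ of them.

Finally, $g\asymp d/\theta^2$ and $q\ge m$. For $a=\lceil\epsilon\theta\rceil$ we have $N\asymp d$, and for $a=1$ we have $N=g$. This proves all assertions about $q$, $F$, the rankings and the number of sweeps.

**Step 6: Realize the input by an SLD law.** Let $a=1$. By (2), the off-diagonal row sums of $K$ on $[n]$ are at most $1/4$, so $\kappa\le2$.

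Edmonds' theorem [12] states that nonnegative edge weights are the edge probabilities of a random matching if they sum to at most $1$ at each vertex and to at most $(|U|-1)/2$ inside each odd set $U$. The weights $2K_{ij}$ qualify. They sum to at most $1/2$ at a vertex, and hence to at most $|U|/4\le(|U|-1)/2$ when $|U|\ge3$.

Draw such a matching. Give each matched pair the prescribed marginals and correlation $1/2$. This is possible because every cell of its joint table has probability at least $0.16-0.125>0$. Draw different pairs and unmatched pixels independently, with their prescribed marginals. The conditional means do not depend on the matching, so $\mathrm{Cov}(Y_i,Y_j)=\nu_i\nu_jK_{ij}$. All other pixels are deterministic. Thus SLD holds exactly.

It remains to transfer (9) to expected Dice. Let $A$ consist of the core and $k$ pixels of $[n]$. Put
$$
s=s_k\asymp n,\quad I=|A\cap Y|,\quad P=\mathbb EI,\quad\Delta=|Y|-q,\quad\sigma^2=\mathbb E\Delta^2 .
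$$
Given the matching, $\Delta$ and $I-P$ are sums of at most $n$ independent, bounded, centered variables. Hence $\mathbb E\Delta^4=O(n^2)$ and $\mathrm{Var}(I)=O(n)$. Take expectations in
$$
\frac I{s+\Delta}=\frac Is-\frac{I\Delta}{s^2}+\frac{I\Delta^2}{s^3}-\frac{\Delta^3}{s^3}\cdot\frac I{s+\Delta}.
$$
The last fraction lies in $[0,1/2]$. We have $\mathbb E(I\Delta)=\sum_{j\in A}p_jc_j$, and Cauchy–Schwarz gives $\mathbb E(I\Delta^2)=P\sigma^2+O(n^{3/2})$. Since $c_j=O(1)$, we also have $F(A)=P/s-\sum_{j\in A}p_jc_j/s^2+O(n^{-2})$. Combining these,
$$
\tfrac12\mathrm{Dice}(A)=F(A)\big(1+\sigma^2/s_k^2\big)+O(n^{-3/2}).
$$
The factor in parentheses is larger for $k^*\le2N$ than for $k\ge3N$. The gap (9) has order $1/n$, so it carries over to expected Dice when $g$ is large. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $\Lambda=\lceil\sum_{z\in\mathbb Z^2}e^{-|z|^2/2\theta^2}\rceil=O(\theta^2)$ and $V=V(\infty)$. Let $U_k$ contain the $k$ most probable pixels, with total probability $P_k$.

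The weights $\sum_{j\in U_k}K_{ij}$ are at most $\Lambda$ and sum over $i$ to at most $k\Lambda$. Therefore
$$
\sum_{j\in U_k}p_jc_j\le\tfrac12\sum_{j\in U_k}\sum_i(p_i+p_j)K_{ij}\le\Lambda P_k .
$$
By Cauchy–Schwarz, for every $k\in[d]$,
$$
V\ge\frac{P_k}{k+q+\Lambda}. \tag{10}
$$

Put $f=F^*/2$ and $B=\{j\in A^*:M_{j,\tau}\ge f/\tau\}$. Then $\sum_{j\in B}M_{j,\tau}\ge f$, and $p_j\ge f$ on $B$. Let $k$ be the number of pixels with $p_j\ge f$. Since $B\subseteq U_k$ and $\mu_j\ge q$,
$$
V\ge f\min\Big\{1,\frac{\tau+q}{k+q}\Big\}. \tag{11}
$$

Suppose $V<f/4$. Then (11) forces $k>q$, and (10) forces $k<\Lambda$. Let $W=\max_j\sum_i\nu_iK_{ij}$. We derive three bounds.

First, (11) gives $V\ge f/(2k)$.

Second, $c_j\le W/\sqrt f$ on $U_k$, so $V\ge kf/(2k+W/\sqrt f)$. As $V<f/4$, this implies $W>0$ and $V\ge kf^{3/2}/(2W)$.

Third, let $l=\min\{\Lambda,d\}$. Cauchy–Schwarz gives $W^2\le\Lambda\max_j\sum_ip_iK_{ij}\le\Lambda P_l$. By (10), $V\ge W^2/(3\Lambda^2)$.

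Multiplying the squares of the first two bounds by the third gives $V^5\ge f^5/(48\Lambda^2)$. In all cases, $V\ge\Lambda^{-2/5}F^*/8$.

**Lower bound.** We may assume that $\theta$ is large. Put $n=\lfloor\theta\rfloor^2$ and $r=\lfloor n^{2/5}\rfloor$. In a square of side $\lfloor\theta\rfloor$, give $r$ decoys weight $2$ and the other $n-r$ filler pixels weight $25/r$. Place one target pixel of weight $1$ at distance at least $\theta\sqrt{2\log(2n)}$ from the square. All other weights are zero.

Set $p_j=\gamma w_j$, where $w_j$ is the weight, and measure $F$ in units of $\gamma$. As $\gamma\to0$,
$$
\mu_j\to\sum_i\sqrt{w_i/w_j}\,K_{ij}\qquad(w_j>0).
$$
Inside the square, $K_{ij}\in[1/e,1]$, and the square roots of the weights sum to $(5+o(1))r^2$ as $\theta\to\infty$. Between the square and the target, $K_{ij}\le1/(2n)$. So, for large $\theta$ and then small $\gamma$,
$$
\mu_{\rm target}<2,\qquad r^2<\mu_{\rm decoy}<4r^2,\qquad n/3<\mu_{\rm filler}<2n .
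$$
The target alone shows that $F^*\ge1/3$.

Consider a sweep at $t\in[4r^2,\infty]$. Every decoy precedes the target. In any prefix, the target therefore contributes at most $1/r$, the decoys at most $2/r$, and the filler at most $25/r$. In a prefix of size at most $4r^2$, the filler contributes at most $300r/n=o(1/r)$. The prefix of all $n+1$ pixels with positive weight has value at least
$$
\frac{25}r\cdot\frac{n-r}{3n+1}>\frac8r .
$$
Hence $T(t)>4r^2$ and $V(t)\le28/r$. By induction, every iterate has value at most $84F^*/r$. ∎

### A.4 Proof of Theorem 3(a)

Let $Q$ denote $M$ or $S$, and define $F$ and $V$ using $Q$. In both cases $Q_{j,t}$ is nonincreasing in $t$ and $tQ_{j,t}$ is nondecreasing. Jensen's inequality gives $M_{j,t}\le Q_{j,t}\le p_j/t$. Also $\mu_j\le\min\{d,q/p_j\}$.

Put $f=F^*/2$ and $B=\{j\in A^*:Q_{j,\tau}\ge f/\tau\}$, so that $\sum_{j\in B}Q_{j,\tau}\ge f$. Any mask of size $k$ containing $B$ has value at least $f\min\{1,\tau/k\}$.

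*Sweep at $0<t\le\tau$.* The prefix $A$ of size $\tau$ gives
$$
V(t)\ge\frac t\tau\sum_{j\in A}Q_{j,t}\ge\frac t\tau\sum_{j\in A^*}Q_{j,t}\ge\frac t\tau F^*.
$$

*Sweep at $\tau\le t<\infty$.* The prefix $\{j:Q_{j,t}\ge f/t\}$ contains $B$. If its size is $k$, its value is at least $f\min\{1,\tau/k\}$ and at least $f\min\{1,k/t\}$. Hence $V(t)\ge\frac12\sqrt{\tau/t}\,F^*$.

*Sweep at $\infty$.* The prefix $\{j:p_j\ge f\}$ contains $B$. Let $k$ be its size. This prefix and the full mask give
$$
V(\infty)\ge f\min\{1,\tau/k\},\qquad V(\infty)\ge\frac{kf}{k+q/f},\qquad V(\infty)\ge\frac q{2d}.
$$
If $V(\infty)<f/2$, these imply the lower bounds $f\tau/k$, $kf^2/(2q)$ and $q/(2d)$, whose product is $f^3\tau/(4d)$. In all cases $V(\infty)\ge\frac14(\tau/d)^{1/3}F^*$.

Let $\rho=d^{1/(3R)}$. If $\tau\ge\rho^{3R-3}$, the sweep at $\infty$ achieves $F^*/(4\rho)$. Otherwise $\tau\in[\rho^{3i},\rho^{3i+3}]$ for some $i\le R-2$, and the sweep at $\rho^{3i+2}$ achieves $F^*/(2\rho)$. ∎

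### A.5 Proof of Theorem 3(b)

If $d^{1/(3R)}\le110$, any deterministic nonempty $Y$ works. Otherwise put $r=\lfloor d^{1/(3R)}\rfloor\ge110$. For $0\le l<R$, let $\tau_l=r^{3l}$ and $m_l=r^{3l+2}$. Write $\bar m=m_{R-1}\le d/r$.

**Step 1: Construct $R$ laws with the same marginals.** Partition the pixels as follows.

| Set | Size | Weight of each pixel |
|---|---|---|
| $B_l$, for $0\le l<R$ | $\tau_l$ | $1$ |
| $H_l$, for $0\le l<R$ | $r\tau_l$ | $2$ |
| $L_l$, for $0\le l<R-1$ | $r^4\tau_l$ | $2/r$ |
| $L_{R-1}$, the *bulk* | all remaining pixels | $40/r$ |

Give the bulk consecutive indices, so that it is contiguous in every ranking below. The pixels outside the bulk have both number and total weight at most $3\bar m/r$. The bulk thus has at least $0.99d$ pixels. Let $p_j$ be $\gamma$ times the weight of $j$, and measure $F$ in units of $\gamma$.

For $0\le i<R$, the law $\mathbb P_i$ uses the following groups, each with an assigned volume:

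- $B_i$, with volume $\tau_i$;
- $H_i\cup L_i$, with volume $m_i$;
- $B_l\cup H_l\cup L_l$, with volume $m_l$, for each $l\ne i$.

A group with volume $v$ and $P=\sum p_j$ over its pixels satisfies $vp_j\le P$ for each of them. For $B_i$ this is an equality, and for the other groups it holds because $L_l$ has total weight at least $2m_l$. Hence there is a random $v$-subset of the group with inclusion probabilities $vp_j/P$, since the polytope $\{x\in[0,1]^k:\sum x_j=v\}$ has $0/1$ vertices.

Let $Y$ be this subset with probability $P/v$, and let $Y$ be empty with the probability left over by all groups. For small $\gamma$, this defines all $R$ laws. When $R=1$, the group probabilities sum to at most $\gamma(1+2/r+40d/r^3)\le43\gamma$, so we may take $\gamma=1/50$.

Each law has marginals $p$. Given $Y_j=1$, the size $|Y|$ equals the volume of the group of $j$. Thus $M=S$, and $F(B_i)=1/2$ under $\mathbb P_i$. In particular, $\mathrm{Dice}(B_i)=\gamma$.

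**Step 2: Bound the prefixes.** Define disjoint windows $W_0=[0,m_0)$ and $W_i=(m_{i-1},m_i)$ for $i\ge1$. Consider a sweep under $\mathbb P_i$ at $t\notin W_i$.

If $t\ge m_i$, then $H_i$ precedes $B_i$. If $t\le m_{i-1}=\tau_i/r$, then $L_{i-1}$ precedes $B_i$. Both sets have $r\tau_i$ pixels, so $B_i$ contributes at most $1/r$ to any prefix. The sets $L_l$ with $l<R-1$ together contribute at most $2/r$.

In a prefix of size $k$, the pixels of $H_l$, together with those of $B_l$ when $l\ne i$, contribute at most
$$
\frac{\min\{3m_l/r,\,2k\}}{k+m_l}.
$$
The $m_l$ grow by factors of $r^3$. So the terms with $m_l\le k$ sum to at most $4/r$, the next term is at most $3/r$, and the remaining terms sum to at most $1/r$.

The pixels outside the bulk therefore contribute at most $11/r$. Every prefix has value at most $51/r$.

**Step 3: Identify the returned mask.** We show that the best prefix ends at the last pixel of the bulk. That prefix has value at least $(40/r)(0.99/1.01)>39/r$. A prefix that misses the bulk, or has size at most $\bar m$, has value at most $31/r$.

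Suppose $k_0$ pixels precede the bulk, and a prefix of size $k\ge\bar m$ ends inside it. The value of this prefix is
$$
\frac{40}r\cdot\frac{k-k_0}{k+\bar m}+\sum_{j\text{ before the bulk}}\frac{p_j/\gamma}{k+\mu_j}.
$$
Its derivative in $k$ is at least $10\bar m/(rk^2)-3\bar m/(rk^2)>0$.

All $B_l$ and $H_l$ precede the bulk, since they have larger weight and $\mu_j\le\bar m$. Any pixel after the bulk therefore has weight $2/r$. Adding it gains at most $3/(rd)$, while the contribution of the bulk falls by at least $30/(rd)$. This proves the claim.

The returned mask thus consists of the bulk, all $B_l$ and $H_l$, and those $L_l$ that precede the bulk. The scores of the $L_l$ do not depend on $i$. Hence this mask, which we call $A(t)$, is the same for all $i$ with $t\notin W_i$.

**Step 4: Defeat the search.** Simulate the search, answering each sweep at $t$ with $A(t)$. Every answer has size greater than $\bar m$. So all sweeps other than those at the starting points lie outside every window, as does $t_1=\infty$.

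The other $R-1$ starting points miss some window $W_i$. Under $\mathbb P_i$, the simulation is therefore the actual run. Its output has value at most
$$
\frac{51}r\le\frac{102}rF^*\le110\,d^{-1/(3R)}F^*.
$$
Since $M=S$, the same inequality holds for expected Dice. ∎

### A.6 Proof of Theorem 4

Discard the pixels with $p_j=0$, and let $n\le d$ remain. Consider the lines $\ell_j(t)=(t+\mu_j)/p_j$. A best mask of size $k$ consists of the $k$ lowest lines at $t=k$.

Add the $n$ lines $t\mapsto H(t-i+\frac12)$, for $i\in[n]$, where $H>2\max_j\ell_j(n)$. At $t=k\in[n]$, exactly $n-k$ new lines lie below all the $\ell_j$, and the others lie above them. The $n$ lowest lines at $t=k$ therefore include exactly $k$ original lines, which form a best mask of size $k$. A symbolic perturbation gives general position, and affects these masks only by breaking ties.

The set of the $n$ lowest lines changes by single swaps, at vertices of one level of the arrangement. A level of $2n$ lines has $O(n^{4/3})$ vertices [10], and it can be constructed with $O(n^{4/3}\log^2n)$ operations [13]. We obtain $O(n^{4/3})$ pairs $(j,I)$, each stating that pixel $j$ belongs to the best mask for all volumes in the interval $I$.

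Split each interval into $O(\log n)$ dyadic intervals. Suppose a dyadic interval $I$ receives $b_I$ pixels. Add their fractions $p_j/(t+\mu_j)$ along a binary tree, and evaluate the sum at all integers of $I$. Fast polynomial multiplication and multipoint evaluation [14] do this in $O((b_I+|I|)\log^2n)$ operations.

Since $\sum_Ib_I=O(n^{4/3}\log n)$ and $\sum_I|I|=O(n\log n)$, we obtain the best value for every volume in $O(n^{4/3}\log^3n)$ operations. One sort at the best volume gives the mask. ∎
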